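# Causal Persuasion: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does it pay to argue for causation through intermediate variables? Burkovskaya and Starkov (2026) show that in a simple world, the cheapest persuasive model always links cause and effect directly. We give a short proof of this theorem at full strength. It uses only two textbook facts about directed acyclic graphs, and needs neither ancestral graphs nor the structure theory of equivalence classes. The same tools give brief proofs of their other two theorems, and remove the simplicity assumption from the one on debunking.

**JEL-codes:** D83

**Keywords:** causal persuasion, directed acyclic graphs, moral graphs, Markov equivalence

## 1 Introduction

A business school says that its degree raises wages. A union says the same of membership. Suppose the listener sees the data on whichever variables are disclosed, and believes a claim only when no rival story fits. Which claims can be established? Which variables are worth disclosing?

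Burkovskaya and Starkov (2026), henceforth B&S, answer with three theorems. No disclosure proves the reverse of a true causal relation (Theorem 1). In a simple world, an optimal proposal makes the claimed cause adjacent to its effect (Theorem 2). A mistaken link can often be debunked with one or two variables (Theorem 3). Theorem 2 has by far the longest proof, and we treat it as the main result. We reprove all three.

Our proof of Theorem 2 rests on two observations. The first concerns undisclosed variables. In a simple world, the variables between a cause and an effect form a line, and the children of each one on that line come immediately after it. This rules out a certain four-variable pattern in every consistent model.

The second concerns rival models. If the effect has no children in one consistent model, then its children in any other can be reordered freely. One such reordering shows that the last mediator can be withheld unless the four-variable pattern occurs.

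Section 2 reviews related work and Section 3 gives an example. Section 4 sets up the model, and Sections 5 and 6 state the results. Section 7 compares the proofs with the originals. All proofs are in Appendix A.

## 2 Related Literature

**Causal persuasion.** The model and the three theorems are due to B&S, who build on the Bayesian-network approach of Spiegler (2016). Theirs is the only earlier proof of Theorem 2 that we know. We keep its outline: discard non-ancestors of the effect, remove a last mediator, and exclude a four-cycle. Our Lemma 2 is related to their Lemma 5 and the claim inside their Lemma 6. Our Lemma 3 is the four-vertex case of their Lemma 7, and parts 1 and 2 of our Lemma 4 correspond to their Lemmas 8–10. We prove all of these directly and assume none of their results.

**Latent variables.** B&S handle undisclosed variables with the ancestral graphs of Richardson and Spirtes (2002). We use the moral graphs of Lauritzen et al. (1990). Our Lemma 1 is known: its first part is a form of the inducing-path criterion (Verma and Pearl, 1990; Richardson and Spirtes, 2002), and its second is a standard inference rule (Spirtes et al., 1995; Claassen and Heskes, 2011). B&S derive Theorem 1 from Proposition 2 of Zhang and Spirtes (2005), whereas we prove the required case by sorting. The last step of our proof of Theorem 3 is the familiar reasoning of Cooper (1997) and Mani et al. (2006).

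**Equivalent models.** Fang et al. (2022) characterize the causal relations shared by all equivalent models on a fixed set of variables. Our reordering step extends the covered-edge reversal of Chickering (1995) from two variables to a clique. Lemma 2 is, in different language, a standard property of elimination trees (Liu, 1990).

## 3 Illustrative example

Two independent lotteries $a$ and $b$ affect training $x$. Training builds skill $v$, which raises the wage $y$:
$$a\to x\leftarrow b,\qquad x\to v\to y.$$
The sender need not mention skill. The only model consistent with the data on $\{a,b,x,y\}$ is $a\to x\leftarrow b$ together with $x\to y$.

Now suppose there are no lotteries, and training works through both skill $v$ and contacts $c$:
$$x\to v\to y,\qquad x\to c\to y.$$
Every model consistent with the data on these four variables has $v\to y\leftarrow c$, and none has $v\to x\leftarrow c$. So $x$ causes $y$ in all of them. If either mediator is withheld, no independence remains and every causal order fits. The sender must therefore propose a model in which $x$ and $y$ are not adjacent.

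The second world is not simple. Our proof shows that a square like this one is the only obstacle to a direct proposal, and that no disclosure from a simple world displays one.

## 4 Model

### 4.1 Setup

**Models.** A *model* $M$ is a directed acyclic graph (DAG) on a finite set of variables. We write $C_M(a)$ for the parents of $a$, and $a\Rightarrow_M b$ if a directed path of positive length leads from $a$ to $b$. The set $\mathrm{An}_M(W)$ consists of $W$ and all ancestors of its members. Variables $a,b$ are *correlated* in $M$ if $\mathrm{An}_M(a)\cap\mathrm{An}_M(b)\ne\emptyset$.

A *triplet* $a-b-c$ is a path whose endpoints are not adjacent. It is a *collider* if $a\to b\leftarrow c$, and a *non-collider* otherwise.

**Data.** A set $S$ *d-separates* $a,b\notin S$ in $M$ if every path between them has an interior variable $d$ such that either

- both path links at $d$ point into $d$, and $d\notin \mathrm{An}_M(S)$; or
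- they do not both point into $d$, and $d\in S$.

The data are a joint distribution of variables $\Omega_t$. A model on $\Omega\subseteq\Omega_t$ is *consistent* if its d-separations are exactly the conditional independencies $(a\perp b\mid S)$ within $\Omega$. Let $\mathcal M(\Omega)$ be the set of these models, which may be empty. The *true model* $M_t$ belongs to $\mathcal M(\Omega_t)$, and the subscript $t$ refers to it.

Taking $S=\emptyset$ shows that $a,b$ are correlated in a consistent model exactly when $a\not\perp b$. All consistent models containing $a,b$ therefore agree on whether they are correlated.

**Players.** The sender either stays silent, or discloses $\Omega_s\subseteq\Omega_t$ and proposes a model on it. The sender wants the receiver to accept a model with $x\Rightarrow y$, for given distinct $x,y$. Call $\Omega\supseteq\{x,y\}$ *positive* if $\mathcal M(\Omega)\neq\emptyset$ and $x\Rightarrow_M y$ for all $M\in\mathcal M(\Omega)$.

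Inconsistent proposals are rejected. A *naïve* receiver accepts every consistent one. A *sophisticated* receiver accepts a consistent proposal with $x\Rightarrow y$ exactly when $\Omega_s$ is positive. The sender gains $1$ from success and pays $\kappa(|\Omega_s|)$, where $\kappa$ is strictly increasing and $\kappa(0)=0$.

### 4.2 Consistency

The *family* of $g$ in $M$ is $\{g\}\cup C_M(g)$. The *moral graph* $G_M(W)$ is the undirected graph on $\mathrm{An}_M(W)$ that joins two variables whenever both lie in the family of some $g\in\mathrm{An}_M(W)$. We use two outside results and no others.

**Fact 1** (Lauritzen et al., 1990). *A set $S$ d-separates $a$ and $b$ in $M$ if and only if it meets every path between them in $G_M(\{a,b\}\cup S)$.*

**Fact 2** (Verma and Pearl, 1990). *Two DAGs on the same variables have the same d-separations if and only if they have the same adjacencies and the same colliders.*

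### 4.3 Simple and rich worlds

The true model is *simple* if the endpoints of each of its colliders are uncorrelated. Equivalently, correlated variables with a common child are adjacent. It is *rich* if $\mathcal M(\Omega_t)=\{M_t\}$.

## 5 Causal persuasion

The first result limits what withholding variables can achieve.

**Theorem 1.** *If $\mathcal M(\Omega)\neq\emptyset$, then some $M\in\mathcal M(\Omega)$ has $a\Rightarrow_M b$ for all $a,b\in\Omega$ with $a\Rightarrow_t b$. In particular, if $y\Rightarrow_t x$, no proposal persuades a sophisticated receiver that $x\Rightarrow y$.*

*Proof.* See Appendix A.2.

The proof reads through any consistent model in causal order. Before listing each variable, it lists the disclosed true ancestors of that variable that have not yet appeared. Redirecting the links along this list changes no collider.

We turn to the main result.

**Theorem 2.** *Let $M_t$ be simple. Whether the receiver is naïve or sophisticated, every optimal choice of the sender is either silence or a model in which $x$ and $y$ are adjacent.*

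*Proof.* See Appendix A.3.

If $x$ and $y$ are not adjacent, we merge the last mediator $v$ into $y$. Suppose this lets in a rival model in which $x$ does not cause $y$. Then $x$ must be a child of $y$ in the rival, and hence adjacent to all other neighbors of $y$. In the absence of a square, so is $v$. This allows $x$ to be moved past $v$, which gives a rival model for the original disclosure as well.

## 6 Debunking of pre-existing models

Now let the receiver start with a model $M_r\in\mathcal M(\Omega_r)$. Its link $y\to x$ is *defective* if $y\not\Rightarrow_t x$. A disclosure $\Omega_s\supseteq\Omega_r$ *debunks* the link if $y\not\Rightarrow_M x$ for all $M\in\mathcal M(\Omega_s)$. It then also debunks $M_r$, meaning that no model in $\mathcal M(\Omega_s)$ keeps every link of $M_r$ as a directed path.

An *obvious cause* of $y$ given $x$ is a variable $z\Rightarrow_t y$ with $z\perp x$. When $x\Rightarrow_t y$, a *non-obvious cause* is a variable $w\Rightarrow_t x$ with $(w\perp y\mid x)$.

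**Theorem 3.** *Let $M_r$ have a defective link $y\to x$.*

1. *If $z$ is an obvious cause, then $\Omega_r\cup\{z\}$ debunks the link.*
2. *If $M_t$ is rich, $x\Rightarrow_t y$, and a non-obvious cause exists, then at most two new variables suffice to debunk the link.*

*Proof.* See Appendix A.4.

In part 2, B&S also assume that $M_t$ is simple. We avoid this assumption by choosing one of the two variables to have no parents.

## 7 Discussion

**What is simpler.** The table compares the two proofs of Theorem 2.

| Task | B&S | This paper |
|---|---|---|
| Describe partial disclosure | Cited theory of ancestral graphs, m-separation and latent projections | Undirected paths (Lemma 1) |
| Use simplicity | A shortest-walk argument and a separate induction on two intersecting paths | One induction (Lemma 2) |
| Exclude the square | Propagate edge marks, classify colliders, and splice an inducing path | Take the first edge leaving a subgraph (Lemma 3) |
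| Remove the mediator | Case analysis of inducing paths | Eliminate one vertex of a moral graph (Lemma 4) |
| Preserve persuasion | A three-part argument using the chordal components of an equivalence class | One replacement and one reordering |

In addition, the proof of Theorem 1 no longer relies on Zhang and Spirtes (2005). The six lemmas behind Theorem 3 are replaced by a direct argument.

**What remains open.** B&S ask how hard it is to compute a smallest positive disclosure. We do not address that question.

## 8 Conclusion

The three theorems of causal persuasion follow from the moral-graph criterion and the collider criterion by short arguments. Simplicity is needed for one purpose only, which is to exclude the square of Section 3.

## Appendix A Proofs

### A.1 Technical graph terminology

A set $A$ is *ancestral* in $M$ if $\mathrm{An}_M(A)=A$. A directed path ending in such a set lies inside it. We write $M[A]$ for the induced subgraph, and drop braces in expressions like $G_M(a,b)$. A *topological order* lists parents before children. Two observations will be used.

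- **(O1)** If $W\subseteq\mathrm{An}_M(W')$, then $G_M(W)$ is a subgraph of $G_M(W')$.
- **(O2)** Suppose an ancestral set $W$ contains nonadjacent $a,b$ but no common child of theirs. Then $a,b$ are not joined in $G_M(W)$, so $W\setminus\{a,b\}$ d-separates them by Fact 1. By acyclicity, $W=\mathrm{An}_M(a,b)$ always qualifies.

Given a disclosure $\Omega$, a *hidden path* between $a,b\in\Omega$ is a path between them in $G_t(a,b)$ with no interior vertex in $\Omega$.

**Lemma 1 (Hidden paths).** *Let $D\in\mathcal M(\Omega)$.*

1. *Two variables are adjacent in $D$ if and only if a hidden path joins them.*
2. *If $a-b-c$ is a non-collider in $D$, then $b\Rightarrow_t a$ or $b\Rightarrow_t c$.*

*Proof.* If a hidden path joins $a$ and $c$, then (O1) and Fact 1 give $(a\not\perp c\mid S)$ for all $S\subseteq\Omega\setminus\{a,c\}$. By (O2), they are adjacent in $D$.

If none does, Fact 1 gives $(a\perp c\mid S)$ for $S=(\Omega\cap\mathrm{An}_t(a,c))\setminus\{a,c\}$. So they are not adjacent. Moreover, this $S$ must block any non-collider $a-b-c$ of $D$, and hence contains $b$. ∎

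### A.2 Proof of Theorem 1

Take $D\in\mathcal M(\Omega)$ with topological order $o_1,\dots,o_n$, and let $W_i=\{o_1,\dots,o_i\}$. The *rank* of $a\in\Omega$ is the least $i$ with $a\in\mathrm{An}_t(W_i)$. List $\Omega$ by rank, breaking ties by a topological order of $M_t$. Then $a$ precedes $b$ whenever $a\Rightarrow_t b$. Let $M$ be the DAG obtained by directing every link of $D$ forward along this list. Consider a triplet $a-b-c$.

If it is a non-collider in $D$, then $b$ precedes $a$ or $c$ by Lemma 1(2). So it is a non-collider in $M$.

If it is a collider in $D$, let $o_i$ be whichever of $a,c$ has the larger index. The set $W_i$ is ancestral in $D$ and contains no child of $o_i$. Hence $b\notin W_i$, and (O2) gives $(a\perp c\mid S)$ for $S=W_i\setminus\{a,c\}$. If $b$ belonged to $\mathrm{An}_t(W_i)$, hidden paths from $a$ to $b$ and from $b$ to $c$ would lie in $G_t(W_i)$ and avoid $S$, contradicting Fact 1. So $b$ has higher rank than $a$ and $c$, and the triplet is a collider in $M$.

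By Fact 2, $M$ is consistent. Consecutive disclosed variables on a true directed path are joined by a hidden path, so $M$ links them in the same direction. Thus $a\Rightarrow_t b$ implies $a\Rightarrow_M b$. In particular, if $y\Rightarrow_t x$, acyclicity of $M$ shows that $\Omega$ is not positive. ∎

### A.3 Proof of Theorem 2

We first exclude the square, then record three ways to modify a consistent model, and finally remove the mediator.

#### A.3.1 Simple worlds display no square

**Lemma 2 (Consecutive children).** *Let $M_t$ be simple and $h\Rightarrow_t y$. List the variables on true directed paths from $h$ to $y$ in topological order, as $h=w_0,\dots,w_n=y$. For each $i<n$, the children of $w_i$ in the list are $w_{i+1},\dots,w_k$ for some $k>i$. In particular, the list is a directed path.*

*Proof.* Use downward induction on $i$. The variable $w_i$ has a child in the list, so it suffices to show that $w_i\to_t w_k$ with $k>i+1$ implies $w_i\to_t w_{k-1}$. By induction, $w_{k-1}\to_t w_k$. Thus $w_i$ and $w_{k-1}$ have a common child, and they are correlated through $h$. Simplicity makes them adjacent. ∎

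**Lemma 3 (No square).** *Let $M_t$ be simple. No consistent model contains three non-colliders $x-p-y$, $x-q-y$ and $p-x-q$.*

*Proof.* Suppose one does. By Lemma 1(2), each of $x,p,q$ is a true ancestor of another of the four variables. By acyclicity, all three are true ancestors of $y$. The non-collider $p-x-q$ makes $p,q$ correlated, so some $h$ lies in $\mathrm{An}_t(p)\cap\mathrm{An}_t(q)$. Lemma 2 then puts $p$ and $q$ on one directed path. By symmetry, assume $p\Rightarrow_t q\Rightarrow_t y$.

Follow a hidden path from $p$ to $y$ in $G_t(p,y)=G_t(y)$. Let $uu'$ be its first edge that is not in $G_t(p,q)=G_t(q)$. Such an edge exists because $y\notin\mathrm{An}_t(q)$. We have $u\in\mathrm{An}_t(q)$, and $u\ne q$ because $u$ is either $p$ or undisclosed. The edge $uu'$ lies in the family of some $g\in\mathrm{An}_t(y)\setminus\mathrm{An}_t(q)$. Since $g\neq u$, this means $u\to_t g$.

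Apply Lemma 2 with $h=u$. Both $q$ and $g$ are in the list, and $q$ comes before $g$ because $g\notin\mathrm{An}_t(q)$. Hence $u\to_t q$. Following the path from $p$ to $u$ and then stepping to $q$ gives a hidden path between $p$ and $q$. By Lemma 1(1) they are adjacent, so $p-x-q$ is not a triplet, a contradiction. ∎

#### A.3.2 Modifying a consistent model

A *block* is a set $K$ of pairwise adjacent variables that all have the same parents outside $K$.

**Lemma 4 (Three moves).** *Let $D\in\mathcal M(\Omega)$.*

1. *(Replace.) If $A$ is ancestral in $D$, then $D[A]\in\mathcal M(A)$. Replacing $D[A]$ inside $D$ by any member of $\mathcal M(A)$ gives a consistent model.*
2. *(Merge.) Suppose $\mathrm{An}_D(y)=\Omega$ and $y$ is the only child of $v$. Delete $v$ and give $y$ the parent set $N=(C_D(v)\cup C_D(y))\setminus\{v\}$. The resulting model $H$ is consistent.*
3. *(Reorder.) Redirecting the links inside a block $K$ along any linear order of $K$ gives a consistent model.*

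*Proof.* (1) Subsets of $A$ have the same moral graphs in $D[A]$ as in $D$, so $D[A]$ is consistent by Fact 1. No link enters $A$, so the replacement creates no cycle, and every collider centered in $A$ lies inside $A$. Variables outside $A$ keep their parents. Now apply Fact 2.

(2) Let $W\subseteq\Omega\setminus\{v\}$. If $y\notin W$, then $G_H(W)=G_D(W)$. If $y\in W$, the neighbors of $v$ in $G_D(W)$ are $N\cup\{y\}$, and $G_H(W)$ arises by deleting $v$ and joining these neighbors pairwise. This does not change separation among the remaining vertices. Now apply Fact 1.

(3) Let $B$ be the common set of outside parents. A new cycle would have to leave $K$ and return through $B$. But $D$ has no directed path from $K$ to $B$, since each member of $B$ is a parent of all of $K$. Both before and after the change, the tail of a link inside $K$ is adjacent to every other parent of its head. So no such link is part of a collider, and Fact 2 applies. ∎

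#### A.3.3 Removing the mediator

*Proof of Theorem 2.* Silence is strictly better than an unsuccessful proposal. A successful proposal requires $x\not\perp y$. In that case the model $x\to y$ on $\{x,y\}$ is consistent, and it is the unique cheapest way to persuade a naïve receiver.

With a sophisticated receiver, an optimal successful proposal is a model $D\in\mathcal M(\Omega)$, where $\Omega$ is positive and has no positive proper subset. By Lemma 4(1), $\mathrm{An}_D(y)$ has a consistent model, and each such model extends to one on $\Omega$ in which this set stays ancestral. So $\mathrm{An}_D(y)$ is positive, and therefore equals $\Omega$.

Suppose $x$ and $y$ are not adjacent. Let $v$ be the last descendant of $x$ other than $y$ in a topological order of $D$. Then $v\ne x$, and $y$ is the only child of $v$. Form $H$ and $N$ as in Lemma 4(2). Since $\Omega\setminus\{v\}$ has a consistent model but is not positive, some $Q\in\mathcal M(\Omega\setminus\{v\})$ has $x\not\Rightarrow_Q y$. Split $N$ into the parents $B$ and the children $K$ of $y$ in $Q$.

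**Step 1: $K$ is a block.** For $k\in K$, the link between $k$ and $y$ points in opposite directions in $H$ and $Q$. By Fact 2, it is part of a collider in neither. In $H$, this says that

$$\text{each } k\in K \text{ is adjacent to every other member of } N. \tag{$*$}$$

In $Q$, it says that all parents of $k$ lie in $N\cup\{y\}$. For $b\in B$, the path $b\to_Q y\to_Q k$ and $(*)$ force $b\to_Q k$. So $K$ is a block of $Q$ with outside parents $B\cup\{y\}$.

**Step 2: $x\in K$.** The set $A=\Omega\setminus\{v,y\}$ is ancestral in $D$, and $Q[A]$ has the same adjacencies and colliders as $H[A]=D[A]$. By Fact 2 and Lemma 4(1), replacing $D[A]$ by $Q[A]$ gives a model $E\in\mathcal M(\Omega)$. In $E$, the block $K$ has outside parents $B$, so
$$W=\mathrm{An}_E(B)\cup K\cup\{v,y\}$$
is ancestral. Positivity gives $x\in W$. But $x\notin\mathrm{An}_E(B)$, because $\mathrm{An}_E(B)\subseteq\mathrm{An}_Q(y)$. Hence $x\in K\subseteq N$. Since $x$ is not a parent of $y$ in $D$, we have $x\to_D v$.

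**Step 3: move $x$ past $v$.** Suppose some $c\in N$ is not a parent of $v$. Then $c\to_D y$, and $c$ is not adjacent to $v$. By $(*)$, $c$ is adjacent to $x$. So $x-v-y$, $x-c-y$ and $v-x-c$ are non-colliders in $D$, contrary to Lemma 3.

Thus $v$ has parent set $N=B\cup K$, which makes $K\cup\{v\}$ a block of $E$. Use Lemma 4(3) to reorder it with $x$ last. In the resulting consistent model, $W$ is still ancestral and contains no child of $x$. So no directed path leads from $x$ to $y$, contradicting the positivity of $\Omega$. ∎

### A.4 Proof of Theorem 3

In any model, a variable correlated with $a$ is correlated with every descendant of $a$. Hence, in every consistent model $M$ containing $a,b,c$,

$$c\not\perp a\ \text{ and }\ c\perp b\quad\text{imply}\quad a\not\Rightarrow_M b. \tag{$**$}$$

**Part 1.** We have $z\not\perp y$ and $z\perp x$. By $(**)$, no consistent model on $\Omega_r\cup\{z\}$ has $y\Rightarrow x$.

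**Part 2.** Let $w$ be a non-obvious cause, and choose $a\in\mathrm{An}_t(w)$ with no true parents. In $G_t(y)$, the variable $x$ separates $w$ from $y$, and a directed path from $a$ to $w$ avoids $x$. So $x$ also separates $a$ from $y$, and Fact 1 gives $(a\perp y\mid x)$.

Let $b$ be the first strict descendant of $a$ in a topological order of $M_t[\mathrm{An}_t(x)]$. Then $a\to_t b$. If $b$ had no other parent, $\{a,b\}$ would be a block, and Lemma 4(3) would contradict richness. Let $c$ be another parent of $b$, so that $c\Rightarrow_t x$. By the choice of $b$, the variable $c$ is not a descendant of $a$. Since $a$ has no parents, $c\perp a$.

Take any $M\in\mathcal M(\Omega_r\cup\{a,c\})$. As $c\not\perp x$ and $c\perp a$, $(**)$ gives $x\not\Rightarrow_M a$. Since $a\not\perp y$, some path joins $a$ to $y$ in $G_M(a,y)$. By (O1) and $(a\perp y\mid x)$, this path passes through $x$, so $x\in\mathrm{An}_M(a,y)$. Therefore $x\Rightarrow_M y$, which rules out $y\Rightarrow_M x$. ∎
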